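\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Boundary Weight in Nonparametric Score Matching:\\
A Sharp Threshold for Minimax Rates\\ and the Unique Efficient Weight}
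\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the boundary weight governs the Kullback--Leibler risk
of score matching in a pairwise log-density model on $[-1,1]^p$, with
H\"older smoothness $\alpha$ and a polynomial sieve of prescribed degree.
A Lipschitz weight $g$ can attain the minimax rate only if
$\int\sqrt{1-x^2}/g(x)\,dx<\infty$. For weights that vanish like a power
$\gamma$ of the distance to the boundary, this condition reads
$\gamma<3/2$ and is also sufficient. We obtain matching upper and lower
risk bounds for $1\le\gamma\le2$. They show that the widely used quadratic
weights lose exactly half a derivative. With $g(x)=1-x^2$, score matching
is asymptotically equivalent to sieve maximum likelihood, including the
constants in both the estimation error and the approximation error.
Up to scale, no other Lipschitz weight has this property. Finally,
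averaging the fits over a range of degrees restores the minimax rate
throughout $1\le\gamma\le2$. No weak-dependence condition is needed.
\end{abstract}

\section{Introduction}

Data confined to a box arise whenever measurements are truncated,
rescaled, or limited by physical constraints. A flexible model for such
data writes the log density of $X\in[-1,1]^p$ as
\[
\log p_0(x)=C+\sum_i f_i(x_i)+\sum_{i<j}f_{ij}(x_i,x_j),
\]
with smooth but otherwise unknown components. Sieve maximum likelihood
estimates such densities at the two-dimensional nonparametric rate
\citep{stone}, but each likelihood evaluation involves a $p$-dimensional
integral.

Score matching \citep{hyv05} replaces this computation by one linear
system. On a bounded domain it needs a weight that vanishes at the
boundary, and many have been proposed. \citet{hyv07} used a quadratically
vanishing weight on the orthant. \citet{yu19,yu22} allowed general
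functions of coordinatewise distances, \citet{liu} used the distance to
the boundary, and \citet{shetty} derived weights from barrier functions.
All of these identify the density. This leaves two questions: which weight
should be used, and how much accuracy is lost by avoiding the likelihood?

The closest earlier work is \citet{fan}. They study the model above with
weights satisfying $|g'|^2\le g$, a condition that forces at least
quadratic decay. For the squared distance weight they bound the weighted
Fisher divergence, and then pass to Kullback--Leibler (KL) loss by a
Poincar\'e inequality. Whether the resulting rates are optimal is left
open there. We analyze the same estimator, with a polynomial sieve and a
general weight, directly in KL loss.

Other nonparametric guarantees for score matching include those of
\citet{sri} for kernel exponential families and \citet{janofsky} for
series models. In parametric families, \citet{koehler} relate its
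efficiency to isoperimetry, and \citet{kume} and \citet{nagai} study it
through Stein's method of moments. Our likelihood benchmark is the
exponential series estimator of \citet{barron}. The proofs borrow from
two classical subjects. One is the duality method of Aubin and Nitsche
for Galerkin approximation \citep[see][]{brenner}. The other is mean
convergence of orthogonal series \citep{pollard,muck}; our integral
condition is the statistical counterpart of a necessary condition of
\citet{mnt}. Those results concern explicit projections in one variable.
The score-matching projection couples all components through the unknown
density and has no such formula, which is the main difficulty here.

\noindent\textbf{Contributions.}
There are three.

First, we give a necessary condition on an arbitrary Lipschitz weight for
the minimax rate, and prove it sufficient for weights of power type. The
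critical exponent is $3/2$. The coordinatewise distance weight is
therefore rate optimal, whereas no weight with $|g'|^2\le g$ is.

Second, we find the exact order of the risk for all exponents in $[1,2]$,
including the logarithmic factor at $3/2$. For the polynomial estimator of
\citet{fan}, the best rate over a H\"older ball is
$n^{-(2\alpha-1)/(2\alpha+1)}$. Averaging over degrees improves it to the
minimax rate $n^{-\alpha/(\alpha+1)}$.

Third, we show that the weight $1-x^2$ makes score matching asymptotically
equivalent to maximum likelihood, and that it is the only Lipschitz weight
to do so.

Section~\ref{sec:model} defines the model and the estimators.
Section~\ref{sec:theory} states the results, and
Section~\ref{sec:conclusion} discusses their scope. All proofs are in the
appendices.

\section{Weighted score matching on the cube: model, weights, and estimators}
\label{sec:model}

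\subsection{Pairwise interaction model}

Fix $p\ge2$, and let $\mu$ be the uniform probability on $[-1,1]^p$, or on
$[-1,1]$ for functions of one variable. Write $\ip\cdot\cdot$ and
$\|\cdot\|$ for the inner product and norm of $L_2(\mu)$. Let $\mathcal H$
consist of the sums $\sum_if_i+\sum_{i<j}f_{ij}$ in $L_2(\mu)$ whose
components integrate to zero in each argument. A bounded
$\eta\in\mathcal H$ defines the $\mu$-density
$p_\eta=e^\eta/\int e^\eta d\mu$.

\begin{assumption}[Smoothness]\label{ass:smooth}
We observe $n$ independent draws from $p_0=p_{\eta_0}$, where
\[
\eta_0\in\cF=\{\eta\in\mathcal H:\|\eta\|_{C^\alpha([-1,1]^p)}\le B\}
\]
for fixed $\alpha>2$ and $B>0$.
\end{assumption}

This assumption is in force throughout. We write $P_n$ for the empirical
mean and $\E_0$, $\Var_0$, $\Cov_0$ for moments under $p_0$.

\subsection{Boundary weights}

A \emph{weight} is a Lipschitz function $g:[-1,1]\to[0,\infty)$ with
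$g(\pm1)=0$ and $g\not\equiv0$. Put $\omega(x)=1-x^2$. A weight is
\emph{regular of order} $\gamma\ge1$ if
\[
g=h\,\omega^\gamma,\qquad h\text{ Lipschitz and strictly positive on }[-1,1].
\]
The distance $1-|x|$ has order one, and the capped power
$\min(1-|x|,c)^\gamma$ has order $\gamma$. The weight $(1-|x|)^2$ of
\citet{fan}, rescaled from $[-\pi,\pi]$, has order two. On the cube, the
entropic barrier of \citet{shetty} gives a multiple of $\omega$, and their
logarithmic barrier gives a weight of order two.

\subsection{Sieve estimators and risk}

Let $V_d\subset\mathcal H$ be the polynomials of degree at most $d$ in each
variable. Its dimension is $D=pd+\binom p2d^2$. Define
\[
\Gamma(u,v)=\sum_ig(x_i)\,\partial_iu\,\partial_iv,\qquad
M_iv=-\partial_i\{g(x_i)\partial_iv\},\qquad M=\sum_iM_i.
\]
The weighted score-matching estimator is
\begin{equation}\label{eq:est}
\hat\eta_d=\operatorname*{arg\,min}_{v\in V_d}
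P_n\{\tfrac12\Gamma(v,v)-Mv\},\qquad \hat p_d=p_{\hat\eta_d},
\end{equation}
with $\hat\eta_d=0$ if the quadratic part is singular. This is the
unrestricted estimator of \citet{fan} with their centered monomial basis.
The benchmark $\hat p^{\ML}_d$ maximizes $P_n\log p_v$ over $v\in V_d$.

A deterministic sequence $d=d_n$ is \emph{admissible} if $d\to\infty$ and
$d^6\log d=o(n)$. This includes the range $d\asymp n^q$, $0<q<1/6$, of
\citet[Corollary~1]{fan}. We measure accuracy by the worst-case median loss
\[
\cR_n(g,d)=\inf\Big\{t:\inf_{\eta_0\in\cF}
\mathbb P\{\KL(p_0\|\hat p_d)\le t\}\ge\tfrac12\Big\}.
\]
No estimator has worst-case median loss of smaller order than
$n^{-\alpha/(\alpha+1)}$; Appendix~\ref{app:lower} recalls the standard
argument. All $O_p$ and $o_p$ statements are uniform over $\cF$, and
constants depend only on $p,\alpha,B$ and $g$.

\section{Theoretical results}
\label{sec:theory}

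We first identify the rate-optimal weights, then quantify the loss of the
others, and finally compare score matching with maximum likelihood.

\subsection{Weights that attain the minimax rate}

Define
\[
I(g)=\int_{-1}^1\frac{\sqrt{1-x^2}}{g(x)}\,dx\in(0,\infty].
\]

\begin{theorem}[Integral criterion]\label{th:criterion}
\textnormal{(i)} If $g$ is any weight with $I(g)=\infty$, then
$n^{\alpha/(\alpha+1)}\cR_n(g,d_n)\to\infty$ for every admissible sequence
$d_n$.

\textnormal{(ii)} If $g$ is regular, $I(g)<\infty$, and
$d_n\asymp n^{1/(2\alpha+2)}$, then
$\cR_n(g,d_n)\asymp n^{-\alpha/(\alpha+1)}$.

Consequently, a regular weight attains the minimax rate if and only if its
order is less than $3/2$.
\end{theorem}

The condition $|g'|^2\le g$ gives $g(x)\le(1-|x|)^2/4$, so part (i) applies
to every weight satisfying it. Part (i) also excludes any weight with an
interior zero.

\subsection{Exact risk}

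For a regular weight of order $\gamma$, put
\[
\Lambda_d^2=\begin{cases}1,&\gamma<3/2,\\ \log(ed),&\gamma=3/2,\\
d^{2\gamma-3},&\gamma>3/2,\end{cases}
\qquad\qquad \bar\alpha=\alpha-(\gamma-\tfrac32)_+ .
\]

\begin{theorem}[Matching risk bounds]\label{th:exact}
Let $g$ be regular of order $\gamma\in[1,2]$, and suppose $\bar\alpha>2$.
Along every admissible sequence,
\begin{equation}\label{eq:exact}
\cR_n(g,d)\asymp\frac{d^2}n+\Lambda_d^2\,d^{-2\alpha}.
\end{equation}
Moreover, $\KL(p_0\|\hat p_d)$ is $O_p$ of the right-hand side.
\end{theorem}

Minimizing \eqref{eq:exact} gives the following rates. The minimizing
degrees are admissible because $\bar\alpha>2$.

\begin{corollary}[Best rate for each weight]\label{cor:rates}
Under the conditions of Theorem~\ref{th:exact}, the smallest order of
$\cR_n(g,d_n)$ over admissible sequences is
\[
\begin{cases}
n^{-\alpha/(\alpha+1)},&1\le\gamma<3/2,\\
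n^{-\alpha/(\alpha+1)}(\log n)^{1/(\alpha+1)},&\gamma=3/2,\\
n^{-\bar\alpha/(\bar\alpha+1)},&3/2<\gamma\le2.
\end{cases}
\]
\end{corollary}

A quadratic weight thus behaves as if the density had smoothness
$\alpha-1/2$. For comparison, \citet{fan} obtain $n^{-(\nu-2)/\nu}$ when
the monomial coefficients decay with exponent $\nu\ge4$. Such potentials
lie in a H\"older ball for every $\alpha<\nu-1$, so
Theorem~\ref{th:exact} raises their exponent to any number below
$(2\nu-3)/(2\nu-1)$. Our lower bounds concern the whole H\"older ball, and
not their smaller class.

The loss occurs in the approximation error. The next example shows the
mechanism. Let $L_r$ be the Legendre polynomials, normalized in $L_2(\mu)$.

\begin{example}[One omitted coefficient]\label{ex:leak}
Take $\eta_0=\varepsilon L_{d+1}(x_1)$. To first order in $\varepsilon$,
the error of the population fit is a polynomial of degree $d+1$ whose
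derivative is orthogonal in $L_2(g)$ to all polynomials of degree below
$d$. For $g=\omega$ this error is $\varepsilon L_{d+1}$, which no sieve fit
can avoid. For $g=\omega^2$ it is a centered multiple of $L_{d+2}'$, namely
\[
\varepsilon\sum_{r=d+1,\,d-1,\ldots;\ r\ge1}
\Big(\frac{2r+1}{2d+3}\Big)^{1/2}L_r .
\]
The omitted coefficient has spread over half of the retained ones, and the
squared error is about $\varepsilon^2d/4$.
\end{example}

Most of this error lies near the boundary, where the weighted Fisher
divergence gives it almost no weight. A Fisher-divergence bound therefore
does not reveal it.

\subsection{Equivalence with maximum likelihood}

Put $R_n=D/n+d^{-2\alpha}$.

\begin{theorem}[The unique efficient weight]\label{th:mle}
\textnormal{(i)} Let $g(x)=1-x^2$. Along every admissible sequence,
$\hat p^{\ML}_d$ exists with probability tending to one,
\begin{equation}\label{eq:equiv}
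\KL(\hat p^{\ML}_d\|\hat p_d)=o_p(R_n),
\end{equation}
and both $\hat p=\hat p_d$ and $\hat p=\hat p_d^{\ML}$ satisfy
\begin{equation}\label{eq:oracle}
\KL(p_0\|\hat p)=\frac D{2n}+\min_{v\in V_d}\KL(p_0\|p_v)+o_p(R_n).
\end{equation}

\textnormal{(ii)} Let $g$ be any weight and $d\asymp n^{1/(2\alpha+2)}$.
If \eqref{eq:equiv} holds uniformly over $\cF$, then $g$ is a constant
multiple of $1-x^2$.
\end{theorem}

The efficient weight depends neither on the density nor on its smoothness.
With it, $M$ maps the sieve onto itself, and the score equations differ
from the linearized likelihood equations by a compact operator. For
$p\ge3$, individual low-degree coefficients need not be estimated
efficiently, but their share of the KL loss vanishes.

\subsection{Averaging over degrees}

The error in Example~\ref{ex:leak} is generated by coefficients next to the
cutoff, and a fixed function cannot have large coefficients next to every
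cutoff. This suggests a de la Vall\'ee Poussin mean of the fits,
\[
\bar\eta_m=\frac1m\sum_{d=m}^{2m-1}\hat\eta_d .
\]

\begin{theorem}[Restoring the minimax rate]\label{th:average}
Under the conditions of Theorem~\ref{th:exact}, for admissible $m=m_n$,
\[
\KL(p_0\|p_{\bar\eta_m})=O_p(m^2/n+m^{-2\alpha}).
\]
\end{theorem}

The sieves are nested, so one Cholesky factorization of the Gram matrix on
$V_{2m}$ yields all $m$ fits.

\section{Conclusion}
\label{sec:conclusion}

With a polynomial sieve, the boundary weight determines the convergence
rate of score matching. Power weights are rate optimal exactly below the
exponent $3/2$, and quadratic weights lose half a derivative. With the
weight $1-x^2$, avoiding the normalizing constant costs nothing to first
order in KL loss.

The results concern fixed dimension and coordinatewise weights. The lower
bounds apply to a single deterministic admissible degree, and
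Theorem~\ref{th:average} shows that they do not extend to combinations of
degrees. We have not determined the exact rate for $\gamma>2$, or whether
$I(g)<\infty$ suffices without regularity.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Notation and preliminary identities}
\label{app:prelim}

We take $d$ large throughout. For every weight, $a=g/\omega$ is bounded.
The densities $p_0$ are bounded in $C^\alpha$ and bounded away from zero,
so $\Var_0(v)\asymp\|v\|^2$ on $\mathcal H$. Put
\[
|v|_g^2=\int\Gamma(v,v)\,d\mu,\qquad \cE(u,v)=\E_0\Gamma(u,v),\qquad
\cL v=Mv-\Gamma(\eta_0,v).
\]
Then $\cE(v,v)\asymp|v|_g^2\lesssim|v|_\omega^2$ and
$\|\Gamma(\eta_0,v)\|\lesssim|v|_g$. Integration by parts gives
$\E_0(u\cL v)=\cE(u,v)$, and in particular $\E_0\cL v=0$. Let $\psi_\nu$
run over the orthonormal basis $L_r(x_i)$, $L_r(x_i)L_s(x_j)$ of $V_d$. For
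$g=\omega$ we have $M\psi_\nu=\lambda_\nu\psi_\nu$, where $\lambda_\nu$ is
$r(r+1)$ or $r(r+1)+s(s+1)$.

The quadratic part of \eqref{eq:est} is nonsingular with probability
tending to one. Indeed, a nonzero $v\in V_d$ has nonzero gradient almost
everywhere. Hence each observation in $\{g>0\}^p$ almost surely reduces the
dimension of a nontrivial null space, and $D=o(n)$. On this event,
\begin{equation}\label{eq:normal}
P_n\Gamma(\hat\eta_d-\eta_0,v)=P_n\cL v\qquad(v\in V_d).
\end{equation}

\subsection{Classical facts about polynomials}

\emph{Approximation.} A function bounded in $C^s$ on a cube is within
$O(k^{-s})$, uniformly, of a polynomial of degree $k$. For $s>1$ the
gradient error can simultaneously be made $O(k^{1-s})$ \citep{bagby}.
Applying this to each component and centering gives $\eta^*_d\in V_d$ with
\begin{equation}\label{eq:jackson}
\|\eta_0-\eta_d^*\|_\infty\lesssim d^{-\alpha},\qquad
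\|\nabla(\eta_0-\eta_d^*)\|_\infty\lesssim d^{1-\alpha}.
\end{equation}

\emph{Inverse inequalities.} For fixed $b,c\ge0$ and univariate polynomials
$y$ of degree at most $d$, the weighted Bernstein, Schur and Nikolskii
inequalities \citep[see][]{mt} state that
\begin{equation}\label{eq:inverse}
\int\omega^{b+1}y'^2\lesssim d^2\!\int\omega^by^2,\quad
\int\omega^by^2\lesssim d^{2c}\!\int\omega^{b+c}y^2,\quad
\sup\omega^by^2\lesssim d^2\!\int\omega^by^2 .
\end{equation}
We also use Bernstein's pointwise bound
$|y^{(j)}|\lesssim d^j\omega^{-j/2}\|y\|_\infty$ for fixed $j$.

\emph{Orthogonal polynomials.} Korous's theorem
\citep[Theorem~7.1.3]{szego} compares two measures on $[-1,1]$ whose ratio
is positive and Lipschitz: their orthonormal polynomials satisfy
$|\tilde\pi_d|\lesssim|\pi_d|+|\pi_{d-1}|$. Together with the Jacobi bounds
\citep[Theorem~7.32.2]{szego}, it shows that the orthonormal polynomials
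for $h\omega^b$, $b\ge0$, obey
\begin{equation}\label{eq:envelope}
|\pi_d|\lesssim(\sqrt\omega+1/d)^{-b-1/2}.
\end{equation}
Their leading coefficients have order $2^d$. This is explicit for $h=1$,
and follows in general because monic orthogonal polynomials minimize the
norm.

\subsection{Norm and divergence comparisons}

\begin{lemma}[Sieve inequalities]\label{lem:sieve}
Let $|\cdot|_*=|\cdot|_\omega$ with $g$ any weight, or let
$|\cdot|_*=|\cdot|_g$ with $g$ regular of order $\gamma\in[1,2]$. For
$v\in V_d$,
\begin{gather*}
\|v\|\lesssim|v|_*\lesssim d\|v\|,\qquad \|v\|_\infty\lesssim d^2\|v\|,
\qquad \|Mv\|+\|\cL v\|\lesssim d|v|_*,\\
\|Mv\|_\infty\lesssim d^3|v|_*,\qquad
\|\Gamma(v,v)\|_\infty\lesssim d^4|v|_*^2 .
\end{gather*}
\end{lemma}

\begin{proof}
In the first case put $\gamma=1$. The components of $v$ are orthogonal for
both $\|\cdot\|$ and $|\cdot|_*$, so it suffices to treat two variables.
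Hardy's inequality $\int_0^1\{y-y(0)\}^2\le4\int_0^1(1-x)^2y'^2$ and its
reflection give $\|v\|\lesssim|v|_*$. Next,
$|M_iv|\lesssim\omega^{(\gamma+1)/2}|\partial_i^2v|
+\omega^{(\gamma-1)/2}|\partial_iv|$. The first two inequalities in
\eqref{eq:inverse} give the remaining $L_2$ bounds. The third, applied in
each of the two variables, gives the uniform bounds.
\end{proof}

For bounded $\eta$ and $r$, we have
$\KL(p_\eta\|p_{\eta+r})=\int_0^1(1-t)\Var_{p_{\eta+tr}}(r)\,dt$. Hence
\begin{equation}\label{eq:kl}
e^{-2\|r\|_\infty}\Var_{p_\eta}(r)\le2\KL(p_\eta\|p_{\eta+r})
\le e^{2\|r\|_\infty}\Var_{p_\eta}(r).
\end{equation}
If $v\in V_{2d}$ and $\|v-\eta_0\|=o(d^{-2})$, then \eqref{eq:jackson} and
Lemma~\ref{lem:sieve} give $\|v-\eta_0\|_\infty\to0$, and so
\begin{equation}\label{eq:klquad}
\KL(p_0\|p_v)=\{\tfrac12+o(1)\}\Var_0(v-\eta_0).
\end{equation}
The map $t\mapsto\KL(p_\eta\|p_{\eta+tr})$ increases for $t\ge0$. Shrinking
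$r$ until $\|r\|\le d^{-2}$ therefore gives, for uniformly bounded $\eta$,
\begin{equation}\label{eq:kllower}
\KL(p_\eta\|p_{\eta+r})\gtrsim\min(\|r\|^2,d^{-4})\qquad(r\in V_{d+2}).
\end{equation}

Finally, let $\xi(X)$ be a centered vector with covariance $\Sigma$ and
squared Euclidean length $|\xi|^2\le U$. Separating diagonal from
off-diagonal terms shows that $n|P_n\xi|^2$ has mean
$\operatorname{tr}\Sigma$ and variance at most
$(2\|\Sigma\|_{\rm op}+U/n)\operatorname{tr}\Sigma$. Thus
\begin{equation}\label{eq:lln}
\|\Sigma\|_{\rm op}+U/n=o(\operatorname{tr}\Sigma)
\quad\Longrightarrow\quad
n|P_n\xi|^2=\{1+o_p(1)\}\operatorname{tr}\Sigma .
\end{equation}

\section{Two coordinatewise estimates}
\label{app:oned}

In this appendix and the next, $g=h\omega^\gamma$ is regular with
$\gamma\in[1,2]$. Let $S_d$ and $\Pi_d$ be the orthogonal projections onto
univariate polynomials of degree at most $d$ in $L_2(\mu)$ and
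$L_2(a\,d\mu)$, respectively. Write $S_{i,d}$ and $\Pi_{i,d}$ when they act
in coordinate $i$, and put $Q_i=I-S_{i,d}$. The norm $\|F\|_{(i)}$ takes the
$L_3(\mu)$ norm in $x_i$ and then the $L_2(\mu)$ norm in the other
coordinates. It dominates $\|F\|$.

\subsection{Amplification at the boundary}

\begin{lemma}[Weighted projection in the unweighted norm]\label{lem:proj}
With Hilbert--Schmidt norms taken in $L_2(\mu)$,
\[
\|\Pi_dF\|\lesssim\Lambda_d\|F\|_{L_3},\qquad
\|\Pi_d\|_{\HS}^2\lesssim d,\qquad
\frac1m\sum_{d=m}^{2m-1}\|\Pi_dF\|^2\lesssim\|F\|_{L_3}^2 .
\]
\end{lemma}

\begin{proof}
Put $b=\gamma-1\in[0,1]$. Let $\pi_r$ and $q_r$ be orthonormal for $a$ and
$\omega a$, with positive leading coefficients, and let
$\rho_d=\omega q_{d-1}$. The kernel of $\Pi_d$ is $K(x,y)a(y)$, where
$K(x,y)=\sum_{r\le d}\pi_r(x)\pi_r(y)$. We use the decomposition of
\citet{pollard},
\begin{equation}\label{eq:pollard}
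K(x,y)=\frac{t^2}{1+t^2}\pi_d(x)\pi_d(y)
+\frac t{1+t^2}\,\frac{\pi_d(x)\rho_d(y)-\rho_d(x)\pi_d(y)}{x-y},
\end{equation}
where $t>0$ is the ratio of the leading coefficients of $\pi_d$ and
$q_{d-1}$. It follows by expanding $\rho_d$ in
$\pi_{d-1},\pi_d,\pi_{d+1}$ and applying the Christoffel--Darboux formula
twice.

Let $m\le d<2m$ and $t_k=2^{-k}$. Partition $[-1,1]$ into the sets
\[
I_k=\{t_k<\sqrt\omega+1/m\le2t_k\},\qquad 1/(2m)\le t_k\le1 .
\]
Then $\mu(I_k)\lesssim t_k^2$. On $I_k$ we have $a\lesssim t_k^{2b}$ and,
by \eqref{eq:envelope}, $|\pi_d|\lesssim t_k^{-b-1/2}$ and
$|\rho_d|\lesssim t_k^{1/2-b}$. If $x\in I_k$, $y\in I_l$ and $|k-l|\ge2$,
then $|x-y|\ge|\omega(x)-\omega(y)|/2\gtrsim\max(t_k,t_l)^2$. Therefore
\eqref{eq:pollard} gives
\begin{equation}\label{eq:blocks}
\|1_{I_k}\Pi_d1_{I_l}\|_{\HS}^2\lesssim
\begin{cases}2^{(k-l)(2b-1)},&k\ge l+2,\\
2^{-(l-k)(2b+1)},&k\le l-2.\end{cases}
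\end{equation}

For $|k-l|\le1$, note that \eqref{eq:inverse} gives
$\int(\sqrt\omega+1/m)^{2b}y^2\lesssim\int ay^2$ for polynomials $y$ of
degree at most $d$. Since $\Pi_d$ is a contraction of $L_2(a\,d\mu)$, these
blocks have bounded operator norm. The same inequality, applied to
$K(\cdot,y)$, bounds their total squared Hilbert--Schmidt norm by a
constant times $\iint K^2a(x)a(y)=d+1$. The sum of \eqref{eq:blocks} over
$k,l$ is $O(d)$ because $b\le1$. This proves the second claim.

Put $F_l=F1_{I_l}$. Summing over $k$ gives
$\|\Pi_dF_l\|\lesssim\Lambda_d\|F_l\|$, and H\"older's inequality gives
$\|F_l\|\lesssim t_l^{1/3}\|F\|_{L_3}$. Summing over $l$ proves the first
claim.

For the third, fix $x\in I_k$ with $k\ge l+2$. By \eqref{eq:pollard},
$\Pi_dF_l(x)$ is a combination of the $\pi_d$-coefficients of $F_l$ and
$F_l/(x-\cdot)$ and the $q_{d-1}$-coefficient of $F_l/(x-\cdot)$. Bessel's
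inequality in the index $d$ yields
\[
\sum_{d=m}^{2m-1}|\Pi_dF_l(x)|^2\lesssim t_k^{-2b-1}t_l^{2b-2}\|F_l\|^2
\le t_k^{-3}\|F_l\|^2 .
\]
Integrating over $I_k$ and dividing by $m$ gives $\|F_l\|^2/(mt_k)$, whose
sum over $k$ is $O(\|F_l\|^2)$. The blocks with $k\le l+1$ contribute
$O(\|F_l\|^2)$ for each $d$. Minkowski's inequality in $l$ completes the
proof.
\end{proof}

\subsection{Multiplication by the density}

Multiplying a sieve function by $p_0$ moves it out of the sieve. The next
lemma bounds the escaping part by the energy divided by $d$, with no loss
from the degeneracy of $g$. It is what allows arbitrary interaction
strength. Sums over $j$ below run over the powers of two in $[1,d/2]$.

\begin{lemma}[Escape across the cutoff]\label{lem:escape}
For $v\in V_d$ and $1\le j\le d/2$,
\begin{align}
\|(I-S_{i,d-j})v\|&\lesssim(j/d)\,|v|_g,\label{eq:top}\\
\|Q_i(p_0v)\|_{(i)}&\lesssim
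\sum_jj^{1-\alpha}\|(I-S_{i,d-j})v\|+d^{1-\alpha}\|v\|
\lesssim|v|_g/d.\label{eq:escape}
\end{align}
\end{lemma}

\begin{proof}
Fix the other coordinates and write $y=\sum_{r\le d}\theta_rL_r$ for the
resulting function of $x_i$. Put $\beta_r=r(r+1)\theta_r/\sqrt{2r+1}$, with
$\beta_r=0$ outside $1\le r\le d$. The Legendre identity
\[
\omega L_r'=\frac{r(r+1)}{\sqrt{2r+1}}
\Big(\frac{L_{r-1}}{\sqrt{2r-1}}-\frac{L_{r+1}}{\sqrt{2r+3}}\Big)
\]
gives $\|\omega y'\|^2=\sum_{s=0}^{d+1}(\beta_{s+1}-\beta_{s-1})^2/(2s+1)$.
For $r>d-j$, the coefficient $\beta_r$ is a telescoping sum of at most $j$
of these differences. Hence $\beta_r^2\lesssim jd\|\omega y'\|^2$ and
$\theta_r^2\lesssim jd^{-2}\|\omega y'\|^2$. Sum over these $r$, integrate
the other coordinates, and use $\omega^2\lesssim g$ to obtain
\eqref{eq:top}.

Let $k$ be the corresponding section of $p_0$, and put
$k_x(t)=\{k(x)-k(t)\}/(x-t)$. These functions are uniformly bounded in
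$C^{\alpha-1}$. Since $S_dy=y$, the Christoffel--Darboux formula gives
\[
(I-S_d)(ky)(x)=c_d\{L_{d+1}(x)\ip{k_xy}{L_d}-L_d(x)\ip{k_xy}{L_{d+1}}\},
\qquad 0<c_d<1 .
\]
Split $y$ into $(I-S_{d-1})y$, the pieces $(S_{d-j/2}-S_{d-j})y$ for
$j\ge2$, and a remainder of degree at most $3d/4$. The product of the $j$th
piece with a polynomial of degree below $j/2$ is orthogonal to $L_d$ and
$L_{d+1}$. Approximating $k_x$ by such a polynomial bounds the contribution
of that piece to either inner product by
$Cj^{1-\alpha}\|(I-S_{d-j})y\|$. The first piece obeys this bound with
$j=1$, and the remainder contributes $O(d^{1-\alpha}\|y\|)$. By
\eqref{eq:envelope}, $\|L_d\|_{L_3}\lesssim1$. This proves the first
inequality in \eqref{eq:escape}. The second follows from \eqref{eq:top},
Lemma~\ref{lem:sieve}, and $\alpha>2$.
\end{proof}

\section{Upper bounds}
\label{app:upper}

\subsection{The dual problem}

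For $w\in V_d$, define $u_w\in V_d$ by $\cE(u_w,v)=\ip wv$ for all
$v\in V_d$.

\begin{lemma}[Stability]\label{lem:dual}
\textnormal{(i)} $\sum_\nu\|\cL u_{\psi_\nu}\|^2\lesssim d^2$.

\textnormal{(ii)} If $g=\omega$, then $\|\cL u_w\|\lesssim\|w\|$.

\textnormal{(iii)} If $z$ is the $\cE$-orthogonal projection of $f\in C^1$
onto $V_d$, then
\[
\|z\|\lesssim\|f\|+\sum_i\|\Pi_{i,d}(p_0f)\|
+\Lambda_d\sum_i\|Q_i(p_0z)\|_{(i)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one coordinate.}
For a univariate polynomial $y$ of degree at most $d$, put $Ay=S_dMy$ and
$\sigma=h'\omega^\gamma y'$. Then $My=a(2\gamma xy'-\omega y'')-\sigma$,
and the bracket is a polynomial of degree at most $d$. Consequently,
\begin{equation}\label{eq:rep}
\ip{My}F=\ip{Ay+\sigma}{\Pi_dF}-\ip\sigma F .
\end{equation}
Hardy's inequality gives
$|y|_g^2=\ip{Ay}{y-\int y\,d\mu}\lesssim\|Ay\|\,|y|_g$, so
$\|\sigma\|\lesssim|y|_g\lesssim\|Ay\|$.

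The operators $A_i=S_{i,d}M_i$ preserve $V_d$. They commute and are
positive semidefinite in $L_2(\mu)$. Applying \eqref{eq:rep} to sections
gives
\begin{equation}\label{eq:pairing}
|\ip{M_iv}F|\lesssim\|A_iv\|(\|\Pi_{i,d}F\|+\|F\|)
\lesssim\Lambda_d\|A_iv\|\,\|F\|_{(i)}\qquad(v\in V_d).
\end{equation}
For $\tau>0$, \eqref{eq:rep} and Lemma~\ref{lem:proj} also give
$\|M(A+\tau)^{-1}\|_{\HS}^2\lesssim d$ in one variable. The operator $M_i$
annihilates the components that do not involve $x_i$. The other components
form $1+(p-1)d$ orthogonal copies of the centered univariate sieve. Thus,
on $V_d$,
\begin{equation}\label{eq:hs}
\|M_i(A_i+\tau)^{-1}\|_{\HS}^2\lesssim d^2 .
\end{equation}

\emph{Step 2: comparison with the uniform density.}
Define
\[
\cB(u,v)=\ip{(M+\tau)u}{p_0v}=\cE(u,v)+\E_0[\{\Gamma(\eta_0,u)+\tau u\}v],
\]
and fix $\tau\ge1$ so large that $\cB(v,v)\ge\cE(v,v)/2$. Let $u=u_w$.
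Testing its equation against $u$ gives $\|u\|+|u|_g\lesssim\|w\|$. Hence
$|\cB(u,v)|\lesssim\|w\|\|v\|$ on $V_d$. There is therefore an $s\in V_d$,
linear in $w$, with $\|s\|\lesssim\|w\|$ and $\cB(u,v)=\ip s{p_0v}$ for all
$v\in V_d$. Put
\[
u_1=\Big(\sum_iA_i+\tau\Big)^{-1}s,\qquad u_2=u-u_1 .
\]
Commutativity gives $\|A_iu_1\|+|u_1|_g\lesssim\|w\|$. Since
$(M+\tau)u_1=s+\sum_iQ_iM_iu_1$,
\begin{equation}\label{eq:u2}
\cB(u_2,v)=-\sum_i\ip{M_iu_1}{Q_i(p_0v)}\qquad(v\in V_d).
\end{equation}
Take $v=u_2$ and apply \eqref{eq:escape}. Bounding the right side by
Cauchy--Schwarz, or alternatively by \eqref{eq:pairing}, yields
\begin{equation}\label{eq:u2bound}
|u_2|_g\lesssim d^{-1}\sum_i\|M_iu_1\|,\qquad
|u_2|_g\lesssim d^{-1}\Lambda_d\|w\| .
\end{equation}

\emph{Step 3: parts (i) and (ii).}
The first bound in \eqref{eq:u2bound} and Lemma~\ref{lem:sieve} give
\[
\|\cL u\|\lesssim\|w\|+\sum_i\|M_iu_1\| .
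\]
The map $w\mapsto(A_i+\tau)u_1$ has bounded operator norm, so \eqref{eq:hs}
proves (i). If $g=\omega$, then $M_iu_1=A_iu_1$, which proves (ii).

\emph{Step 4: part (iii).}
We have $\ip wz=\cE(u,z)=\cE(u_1,f)+\cE(u_2,z)$. By \eqref{eq:pairing},
\[
|\cE(u_1,f)|=|\ip{Mu_1}{p_0f}-\E_0\{f\Gamma(\eta_0,u_1)\}|
\lesssim\|w\|\Big(\|f\|+\sum_i\|\Pi_{i,d}(p_0f)\|\Big).
\]
By \eqref{eq:pairing}, \eqref{eq:u2} and \eqref{eq:u2bound},
\[
|\cE(u_2,z)|\lesssim|\cB(u_2,z)|+|u_2|_g\|z\|
\lesssim\Lambda_d\|w\|\Big(\sum_i\|Q_i(p_0z)\|_{(i)}+\|z\|/d\Big).
\]
Take $w=z$. The last term is absorbed because $\Lambda_d/d\to0$.
\end{proof}

\subsection{Approximation and sampling errors}

Let $\eta_d$ be the $\cE$-orthogonal projection of $\eta_0$ onto $V_d$, and
put $b_d=\eta_d-\eta_0$. By \eqref{eq:jackson},
$|b_d|_g\lesssim d^{1-\alpha}$.

\begin{lemma}[Approximation error]\label{lem:bias}
We have $\|b_d\|\lesssim\Lambda_dd^{-\alpha}$. If $\bar\alpha>2$, then also
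$m^{-1}\sum_{d=m}^{2m-1}\|b_d\|^2\lesssim m^{-2\alpha}$.
\end{lemma}

\begin{proof}
Put $f=\eta_0-\eta_m^*$, and let $z_k$ be its $\cE$-projection onto $V_k$.
For $m\le d<2m$ we have $b_d=z_d-f$ and $|z_d|_g\lesssim m^{1-\alpha}$.
Insert Lemma~\ref{lem:proj} and \eqref{eq:escape} into
Lemma~\ref{lem:dual}(iii) to obtain the first claim.

For the second, take root mean squares over $d$ in
Lemma~\ref{lem:dual}(iii). The first two terms are $O(m^{-\alpha})$ by the
last part of Lemma~\ref{lem:proj}. The projections $z_k$ have
$\cE$-orthogonal increments, so
$\sum_d|z_d-z_{d-j}|_g^2\lesssim j|f|_g^2$. Moreover, $I-S_{i,d-j}$
annihilates $z_{d-j}$. By \eqref{eq:top}, the root mean square of
$\|(I-S_{i,d-j})z_d\|$ is therefore $O\{(j/m)^{3/2}m^{1-\alpha}\}$. By
\eqref{eq:escape} and the first claim, the third term has root mean square
at most a constant times
\[
m^{-\alpha}\sum_jj^{5/2-\alpha}\frac{\Lambda_m}{\sqrt m}
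+\Lambda_m^2m^{1-2\alpha}.
\]
Here $\Lambda_m/\sqrt m\lesssim\Lambda_j/\sqrt j$, and the dyadic series
$\sum_j\Lambda_jj^{2-\alpha}$ converges because $\bar\alpha>2$. Since
$\Lambda_m^2\lesssim m$, both terms are $O(m^{-\alpha})$.
\end{proof}

Define $\delta_d\in V_d$ by $\cE(\delta_d,v)=P_n\cL v$ for all $v\in V_d$.

\begin{lemma}[Sampling error]\label{lem:noise}
We have $\E\|\delta_d\|^2\lesssim d^2/n$. Along admissible sequences,
$\varrho_d=\hat\eta_d-\eta_d-\delta_d$ satisfies
$\|\varrho_d\|^2=o_p(d^2/n)$ and
$m^{-1}\sum_{d=m}^{2m-1}\|\varrho_d\|^2=o_p(m^2/n)$.
\end{lemma}

\begin{proof}
The identity $\ip{\delta_d}w=P_n\cL u_w$ and Lemma~\ref{lem:dual}(i) give
the first claim. As in \citet{fan}, consider the relative Gram error
\[
\kappa=\sup_{0\ne v\in V_{2m}}|P_n\Gamma(v,v)/\cE(v,v)-1| .
\]
By Lemma~\ref{lem:sieve}, the whitened summands are positive semidefinite
with norm $O(m^4)$. The matrix Chernoff inequality
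\citep[Theorem~1.1]{tropp} gives
$\mathbb P(\kappa>t)\le Cm^2\exp(-cnt^2/m^4)$ for $0<t\le1$. Thus
$\kappa=o_p(1/m)$.

For $m\le d<2m$, equation \eqref{eq:normal} reads
\[
P_n\Gamma(\varrho_d,v)=\cE(\delta_d,v)-P_n\Gamma(\delta_d,v)
-P_n\Gamma(b_d,v).
\]
On $\{\kappa\le1/2\}$ it follows that
$\|\varrho_d\|\lesssim|\varrho_d|_g\lesssim\kappa|\delta_d|_g+Z_d$, where
$Z_d$ is the supremum of $P_n\Gamma(b_d,v)$ over $v\in V_d$ with
$\cE(v,v)=1$. Both $\cL v$ and $\Gamma(b_d,v)$ are centered. Summing their
variances over an $\cE$-orthonormal basis and using Lemma~\ref{lem:sieve}
gives
\[
\E|\delta_d|_g^2\lesssim d^4/n,\qquad
\E Z_d^2\lesssim d^4|b_d|_g^2/n\lesssim d^{6-2\alpha}/n=o(d^2/n).
\]
Markov's inequality proves the remaining claims.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:exact}, and of
Theorem~\ref{th:average}]
Lemmas \ref{lem:bias} and~\ref{lem:noise} give
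$\|\hat\eta_d-\eta_0\|^2=O_p(d^2/n+\Lambda_d^2d^{-2\alpha})$. With Jensen's
inequality they give $\|\bar\eta_m-\eta_0\|^2=O_p(m^2/n+m^{-2\alpha})$.
These rates are $o(d^{-4})$ and $o(m^{-4})$, by admissibility and
$\bar\alpha>2$. Apply \eqref{eq:klquad}.
\end{proof}

\section{Lower bounds}
\label{app:lower}

We first recall the minimax bound. Let $\phi\ne0$ be smooth, supported in
$(0,1)$, with integral zero. Consider the potentials
$ck^{-\alpha}\sum_{0\le s,t<k}\pm\phi(kx_1-s)\phi(kx_2-t)$, which lie in
$\cF$ for small $c$. The Varshamov--Gilbert lemma selects $e^{c'k^2}$ of
them with pairwise Hellinger distances of order $ck^{-\alpha}$ and KL
divergences $O(c^2k^{-2\alpha})$. Take $k\asymp n^{1/(2\alpha+2)}$. Fano's
lemma \citep[Chapter~2]{tsybakov} then shows that every estimator has, at
one of these potentials, squared Hellinger loss and hence KL loss
$\gtrsim n^{-\alpha/(\alpha+1)}$ with probability at least $3/4$.

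\subsection{Sampling error for an arbitrary weight}

Let $e_r=L_{r+1}'/\sqrt{(r+1)(r+2)}$, the orthonormal polynomials for
$\omega\,d\mu$. Put
$\hat a(k)=\pi^{-1}\int_0^\pi a(\cos\theta)\cos(k\theta)\,d\theta$. For
bounded $a$ and fixed $k\ge0$,
\begin{equation}\label{eq:toeplitz}
\Big(\int a\,e_{d-j}e_{d-k}\,\omega\,d\mu\Big)_{0\le j\le d}
\longrightarrow\big(\hat a(j-k)\big)_{j\ge0}\quad\text{in }\ell_2 .
\end{equation}
For polynomial $a$ this follows from the three-term recurrence, whose
off-diagonal coefficients tend to $1/2$ and whose diagonal is zero. By
Bessel's inequality and \eqref{eq:envelope}, both sides have $\ell_2$ norm
$O(\|a\circ\cos\|_{L_2(0,\pi)})$. The general case follows by density.

\begin{lemma}\label{lem:varlower}
Let $g$ be any weight, $d$ admissible, and $\eta_0=0$. Then
$\KL(p_0\|\hat p_d)\gtrsim d^2/n$ with probability tending to one.
\end{lemma}

\begin{proof}
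Apply the Gram bound in the proof of Lemma~\ref{lem:noise} to the weight
$\omega$. Since $g\lesssim\omega$, we have
$P_n\Gamma(v,v)\lesssim|v|_\omega^2$ on $V_d$ with probability tending to
one. Put $\xi_\nu=M\psi_\nu/\sqrt{\lambda_\nu}$. Then \eqref{eq:normal}
gives
\[
|P_n\xi|=\sup_{v\in V_d,\ |v|_\omega=1}P_nMv
\lesssim|\hat\eta_d|_\omega\lesssim d\|\hat\eta_d\| .
\]
Lemma~\ref{lem:sieve} gives $\|\Sigma\|_{\rm op}\lesssim d^2$ and
$U\lesssim d^6$. If both degrees of an interaction function $\psi_\nu$
exceed $d/2$, then $\|M\psi_\nu\|\ge|\psi_\nu|_g^2\gtrsim d^2$, by
\eqref{eq:toeplitz} and $\hat a(0)>0$. Thus
$\operatorname{tr}\Sigma\gtrsim d^4$. Now \eqref{eq:lln} gives
$\|\hat\eta_d\|^2\gtrsim d^2/n$, and \eqref{eq:kllower} completes the
proof.
\end{proof}

\subsection{A limiting equation at the cutoff}

Let $N=\lceil\alpha\rceil$, and let $T_r$ be the Chebyshev polynomials.
Define the centered polynomial $F_d$ of degree $d+1$ by
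\[
F_d'=c_*d^{1-\alpha}\omega^NT_{d-2N}.
\]
Bernstein's pointwise bound gives
$\|(\omega^NT_{d-2N})^{(j)}\|_\infty\lesssim d^j$ for $j\le N$. By
interpolation, $F_d(x_1)\in\cF$ for a small fixed $c_*>0$. Also
$\|F_d\|_\infty\lesssim d^{1-\alpha}$, and the leading coefficient of $F_d'$
has order $2^dd^{1-\alpha}$.

\begin{lemma}[Cutoff equation]\label{lem:cutoff}
Let $g$ be any weight, $\eta_0=F_d(x_1)$, and $n\gtrsim d^{2\alpha+2}$. Put
$r=\eta_0-\hat\eta_d$, let $r_1$ be its main effect in $x_1$, and write
$d^{\alpha-1}r_1'=\sum_{j=0}^dc_{d,j}e_{d-j}$. Then $c_{d,0}$ is
deterministic, $|c_{d,0}|\asymp1$, and
$\|c_d\|_{\ell_2}\lesssim d^\alpha\|r\|$. For each fixed $k\ge1$,
\[
\sum_jc_{d,j}\,\hat a(j-k)=o_p(1)\,(1+d^\alpha\|r\|).
\]
\end{lemma}

\begin{proof}
The leading coefficient of $r_1$ is that of $F_d$, and
$|r|_\omega\lesssim d\|r\|$. This proves the first assertions.

Let $v=v(x_1)\in V_d$ have derivative $e_{d-k}$, so that $|v|_\omega=1$. By
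\eqref{eq:normal} and Lemma~\ref{lem:sieve},
$P_n\Gamma(r,v)=-P_n\cL v=O_p(d/\sqrt n)=O_p(d^{-\alpha})$. Summing
variances over a $|\cdot|_\omega$-orthonormal basis of $V_{d+1}$ gives
\[
\E\sup_{u\in V_{d+1},\ |u|_\omega=1}\{P_n\Gamma(u,v)-\cE(u,v)\}^2
\lesssim d^4/n\to0 .
\]
Moreover, $p_0\to1$ uniformly. Hence
\[
\int g\,r_1'e_{d-k}\,d\mu=\int\Gamma(r,v)\,d\mu
=O_p(d^{-\alpha})+o_p(1)|r|_\omega .
\]
Multiply by $d^{\alpha-1}$ and use \eqref{eq:toeplitz}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:criterion}]
A regular weight has $I(g)<\infty$ exactly when $\gamma<3/2$. Part (ii)
thus follows from the upper bound in Theorem~\ref{th:exact} and the minimax
bound.

For (i), suppose $\cR_n(g,d)\lesssim n^{-\alpha/(\alpha+1)}$ along a
subsequence. Lemma~\ref{lem:varlower} forces $n\gtrsim d^{2\alpha+2}$, and
so $\cR_n(g,d)\lesssim d^{-2\alpha}$. Take $\eta_0=F_d(x_1)$. By
\eqref{eq:kllower}, $\|r\|\lesssim d^{-\alpha}$ with probability at least
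$1/2$. Lemma~\ref{lem:cutoff} and a diagonal argument provide realizations
of $c_d$ that are bounded in $\ell_2$ and satisfy
$\sum_jc_{d,j}\hat a(j-k)\to0$ for every $k\ge1$. A weak limit point
$c\in\ell_2$ obeys
\[
c_0\ne0,\qquad \sum_{j\ge0}c_j\,\hat a(j-k)=0\quad(k\ge1).
\]
Put $\Psi(\theta)=\sum_jc_je^{\mathrm ij\theta}$. These equations say that
$a(\cos\theta)\Psi(\theta)$ has no positive frequencies. The same is true
of $\overline\Psi$. Their product $a(\cos\theta)|\Psi(\theta)|^2$ is thus
integrable, real, and without positive frequencies, so it is constant. A
nonzero function in the Hardy space $H^2$ vanishes only on a null set, and
$a>0$ on an interval. The constant is therefore positive. Consequently,
\[
I(g)=\int_0^\pi\frac{d\theta}{a(\cos\theta)}
=\mathrm{const}\int_0^\pi|\Psi(\theta)|^2d\theta<\infty,
\]
contrary to the hypothesis.
\end{proof}

\subsection{The size of the loss}

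\begin{proof}[Proof of the lower bound in Theorem~\ref{th:exact}]
We first show that $\|b_d\|\ge c\Lambda_dd^{-\alpha}$ for one of the two
potentials $\eta_0=F_d(x_1)$ and $\eta_0=F_{d+1}(x_1)$.

Let $z$ be the projection of $\eta_0$ onto $V_d$ for the norm $|\cdot|_g$.
Comparing its equations with those of $\eta_d$ gives
\[
\|\eta_d-z\|\lesssim|\eta_d-z|_g\lesssim\|p_0-1\|_\infty|\eta_0|_g
\lesssim d^{2-2\alpha}=o(d^{-\alpha}).
\]
The function $z$ depends only on $x_1$, and $z'$ is the
$L_2(g\,d\mu)$-projection of $\eta_0'$ onto degrees below $d$. Let $\phi_r$
be orthonormal for $g\,d\mu$. For the two potentials,
$d^{\alpha-1}(\eta_0-z)'$ equals $k_1\phi_d$ and $k_2\phi_{d+1}+k_3\phi_d$,
respectively. Leading coefficients give $|k_1|\asymp|k_2|\asymp1$, and
Cauchy--Schwarz gives $|k_3|\lesssim1$.

Let $J_r$ be orthonormal for $\omega^\gamma d\mu$. Korous's theorem,
applied with the ratio $1/h$, gives
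$|J_{d+1}|\lesssim|\phi_d|+|\phi_{d+1}|$. Hence one of the two potentials
satisfies
\[
d^{\alpha-1}|\eta_0-z|_\omega\gtrsim\|\sqrt\omega\,J_{d+1}\| .
\]
By \citet[Theorem~8.21.13]{szego}, for $1/r\le\theta\le\pi/2$,
\[
J_r(\cos\theta)=C_r(\sin\theta)^{-\gamma-1/2}
\big[\cos\{(r+\gamma+\tfrac12)\theta-(2\gamma+1)\pi/4\}
+O\{(r\theta)^{-1}\}\big],
\]
with $C_r\asymp1$. For a large fixed $K$ this yields
$\|\sqrt\omega\,J_{d+1}\|^2\gtrsim\int_{K/d}^1\theta^{2-2\gamma}d\theta
\asymp\Lambda_d^2$. Since $\|\eta_0-z\|\gtrsim|\eta_0-z|_\omega/d$, the
claim follows.

By Lemma~\ref{lem:noise}, $\|\hat\eta_d-\eta_d\|\le Cd/\sqrt n$ with
probability at least $3/4$. If $c\Lambda_dd^{-\alpha}\ge2Cd/\sqrt n$, the
triangle inequality and \eqref{eq:kllower} give
$\cR_n(g,d)\gtrsim\Lambda_d^2d^{-2\alpha}$, which is then the dominant term
of \eqref{eq:exact}. Otherwise $d^2/n$ is the dominant term, and
Lemma~\ref{lem:varlower} applies.
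\end{proof}

\section{Proof of Theorem~\ref{th:mle}}

\subsection{Equivalence}

Let $g=\omega$ and $\Delta_nv=P_nv-\E_0v$. Define the linearized likelihood
estimator $\tilde\eta\in V_d$ by
\[
\Cov_0(\tilde\eta-\eta_0,v)=\Delta_nv\qquad(v\in V_d).
\]

\emph{Step 1: the likelihood.}
Apply \eqref{eq:lln} to a basis of $V_d$ that has been centered and
orthonormalized under $p_0$. Here $\Sigma=I$ and $U\lesssim d^4$. By
Pythagoras,
\begin{equation}\label{eq:pyth}
\Var_0(\tilde\eta-\eta_0)=\min_{v\in V_d}\Var_0(v-\eta_0)
+\{1+o_p(1)\}D/n=O_p(R_n).
\end{equation}
Up to a constant, the negative log-likelihood is the convex function
$\KL(p_0\|p_v)-\Delta_nv$. By \eqref{eq:klquad}, it differs by $o(R_n)$
from $\frac12\Var_0(v-\eta_0)-\Delta_nv$, uniformly on
$\{\|v-\eta_0\|\le K\sqrt{R_n}\}$ for each fixed $K$. The latter function
is uniformly strongly convex with minimizer $\tilde\eta$. Comparing values
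on spheres of radius $\epsilon\sqrt{R_n}$ about $\tilde\eta$ shows that the
likelihood maximizer $\hat\eta^{\ML}$ exists with probability tending to
one, and that $\|\hat\eta^{\ML}-\tilde\eta\|=o_p(\sqrt{R_n})$. The same
argument without $\Delta_n$ gives
\begin{equation}\label{eq:minkl}
\min_{v\in V_d}\KL(p_0\|p_v)
=\tfrac12\min_{v\in V_d}\Var_0(v-\eta_0)+o(R_n).
\end{equation}

\emph{Step 2: comparison of the equations.}
Put $r=b_d+\delta_d$ and $w=\eta_d+\delta_d-\tilde\eta\in V_d$. Define
$\mathcal Tv=\Gamma(\eta_0,M^{-1}v)$, so that
$\|\mathcal Tv\|\lesssim\|M^{-1/2}v\|$. For $v\in V_d$ we have
$\Cov_0(r,\cL v)=\cE(r,v)=\Delta_n\cL v$. Choose $v=M^{-1}w$, for which
$\cL v=w-\mathcal Tw$. Subtracting the equation for $\tilde\eta$ gives
\begin{equation}\label{eq:compare}
\Var_0(w)=\Cov_0(b_d,\mathcal Tw)+\Cov_0(\delta_d,\mathcal Tw)
-\Delta_n\mathcal Tw .
\end{equation}
For fixed $F$, the covariance $\Cov_0(\delta_d,F)$ equals $P_n\cL u_y$,
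where $y$ is the $L_2(\mu)$-projection of $p_0(F-\E_0F)$ onto $V_d$. By
Lemma~\ref{lem:dual}(ii), its second moment is $O(\|F\|^2/n)$, as is that
of $\Delta_nF$. Moreover,
$\sum_\nu\|\mathcal T\psi_\nu\|^2\lesssim\sum_\nu\lambda_\nu^{-1}
\lesssim\log d$. Expanding $w$ in the basis $\psi_\nu$ therefore bounds the
last two terms of \eqref{eq:compare} by
$\|w\|\,O_p(\sqrt{\log d/n})=\|w\|\,o_p(\sqrt{R_n})$.

\emph{Step 3: the approximation term.}
We claim that
\begin{equation}\label{eq:compact}
\sup_{v\in V_d,\ \|v\|=1}|\Cov_0(b_d,\mathcal Tv)|=o(d^{-\alpha})
\end{equation}
along any sequence of potentials in $\cF$. By compactness and
Lemma~\ref{lem:bias}, every subsequence has a further one along which
$\eta_0\to\eta_\infty\in\cF$ in $C^1$ and $d^\alpha b_d\to\beta$ weakly in
$\mathcal H$. Let $p_\infty$ and $\cL_\infty$ correspond to $\eta_\infty$.
Passing to the limit in $\E_0(b_d\cL v)=0$ gives
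$\ip\beta{p_\infty\cL_\infty v}=0$ for every polynomial $v\in\mathcal H$.

Fix a polynomial $y\in\mathcal H$. For large $l$, let $u_l\in V_l$ solve
the dual problem with datum $y$ and potential $\eta_\infty$. By
Lemma~\ref{lem:dual}(ii), $p_\infty\cL_\infty u_l$ is bounded in
$L_2(\mu)$, and its projection onto $V_l$ is $y$. Hence
\[
0=\ip\beta{p_\infty\cL_\infty u_l}
=\ip\beta y+O\{\operatorname{dist}(\beta,V_l)\}.
\]
Letting $l\to\infty$ shows that $\beta=0$. It follows that
$d^\alpha\Cov_0(b_d,\mathcal T\psi_\nu)\to0$ for each fixed $\nu$. The part
of $v$ with $\lambda_\nu>K$ contributes $O(K^{-1/2}d^{-\alpha})$ to
\eqref{eq:compact}. Since $K$ is arbitrary, the claim follows.

Now \eqref{eq:compare} gives $\|w\|=o_p(\sqrt{R_n})$. By
Lemma~\ref{lem:noise}, $\|\hat\eta_d-\tilde\eta\|=o_p(\sqrt{R_n})$.
Equations \eqref{eq:klquad}, \eqref{eq:pyth} and \eqref{eq:minkl} prove
\eqref{eq:oracle} for both estimators. Finally,
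$\|\hat\eta_d-\hat\eta^{\ML}\|=o_p(\sqrt{R_n})$ and $d^4R_n\to0$, so
Lemma~\ref{lem:sieve} and \eqref{eq:kl} prove \eqref{eq:equiv}.

\subsection{Uniqueness}

Take $\eta_0=F_d(x_1)$, and let superscripts indicate the weight. Here
$R_n\asymp d^{-2\alpha}$. By part (i), $\hat\eta^{\ML}$ is uniformly
bounded with probability tending to one, and it is within
$o_p(d^{-\alpha})$ of $\hat\eta^\omega_d$. The hypothesis and
\eqref{eq:kllower} therefore give
\[
\|\hat\eta_d^g-\hat\eta_d^\omega\|=o_p(d^{-\alpha}),\qquad
\|\hat\eta_d^g-\eta_0\|+\|\hat\eta_d^\omega-\eta_0\|=O_p(d^{-\alpha}).
\]
The vectors $c_d^g$ and $c_d^\omega$ of Lemma~\ref{lem:cutoff} thus have
$\ell_2$ norm $O_p(1)$ and differ by $o_p(1)$. For the weight $\omega$ we
have $a\equiv1$, so that lemma gives $c^\omega_{d,k}=o_p(1)$ for each
$k\ge1$. The same then holds for $c^g_{d,k}$. For the weight $g$, the lemma
and $\hat a\in\ell_2$ now give $c_{d,0}\,\hat a(k)=o_p(1)$. Since
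$|c_{d,0}|\asymp1$, we conclude that $\hat a(k)=0$ for every $k\ge1$. Hence
$a=g/\omega$ is constant. \qed

\end{document}
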